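# A Short Proof that Sufficient-Recall Games Reduce to Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of McMahan and Gordon that zero-sum convex extensive-form games with sufficient recall reduce to bilinear games on polytopes, and so can be solved in polynomial time. We describe a policy by its likelihood ratios with respect to one fixed reference policy. Sufficient recall says almost directly that these ratios are constant on information sets, and this lets us describe the policies with one linear equation per node of the game tree. The proof needs no canonical form of the game and no combinatorial characterization of sufficient recall. The fact that players can ignore their past actions follows from convexity.

## Introduction

Convex extensive-form games (CEFGs) are games on a tree in which each decision is a point of a polytope. McMahan & Gordon (2007) introduced them as a common generalization of extensive-form games (EFGs) and Markov decision processes. A polytope can have exponentially many corners, so the tree cannot record which one was played, and perfect recall gives way to a weaker condition called *sufficient recall*. Their main result is that every two-player zero-sum CEFG with sufficient recall is equivalent to a convex game of polynomial size. In particular, an equilibrium can be computed in polynomial time, and its policies need only look at the current information set. This paper gives a simpler proof under the same hypotheses.

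The original argument has three stages. It first develops sequence weights for history-dependent policies (their Lemmas 1–3). It then groups edges into outcome classes, puts the game in a canonical form, and proves that sufficient recall is equivalent to a combinatorial condition, *sequence recall* (Lemmas 4–5 and Theorem 6). Finally it removes the dependence on history and builds the convex game (Theorems 7–8). We know of no other proof. Our comparison is with this chain as presented in the conference paper, which defers most of the proofs to McMahan (2006, Ch. 4).

We do without the middle stage, including the direction of Theorem 6 that its authors single out as the harder one. The key step is the rearrangement

$$\frac{Q(s)}{Q(u)}=\frac{\pi(s)}{\pi(u)}\quad\Longrightarrow\quad\frac{Q(s)}{\pi(s)}=\frac{Q(u)}{\pi(u)}.$$

Here $\pi$ is the distribution of play under a reference pair of policies, $Q$ is the distribution when one player deviates, and $s$ is a node in her information set $u$. The left side is an instance of sufficient recall. The right side says that all nodes of $u$ can share one variable. Most of the first stage disappears too, because history-dependent policies enter only at the end, through one expectation.

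Several ingredients are borrowed. Realization weights come from the sequence form of an EFG (Romanovskii 1962; Koller & Megiddo 1992; von Stengel 1996). Our averaging step is the usual way of deducing the theorem of Kuhn (1953) from that form. The use of a weight and a scaled action at each information set is due to McMahan and Gordon. Passing to a reference measure is a familiar device in stochastic control, notably in the static reduction of Witsenhausen (1988). Our contribution is to observe that this change of measure connects the definition of sufficient recall directly to the linear program.

Treeplexes (Hoda et al. 2010) and scaled extensions (Farina et al. 2019) also build strategy sets by scaling convex sets, but they do not derive that structure from a condition on beliefs. Lanctot et al. (2012) and Tang, Subramanian, & Teneketzis (2024) give other conditions under which players in finite games may safely forget. They prove regret bounds and results on the existence and preservation of equilibria, respectively.

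**Convex games** A zero-sum convex game (CG) consists here of two nonempty bounded polyhedra $\mathcal W_1,\mathcal W_2$ and a bilinear form $B$, which player 1 minimizes and player 2 maximizes. Apart from elementary facts about polyhedra, we use only linear programming and the following standard consequence of it (Khachiyan 1979; Koller, Megiddo, & von Stengel 1994).

*Given $B$ and linear constraints for $\mathcal W_1,\mathcal W_2$, all rational, one can find in polynomial time $\omega_1^*\in\mathcal W_1$ and $\omega_2^*\in\mathcal W_2$ such that*

$$B(\omega_1^*,\omega_2)\le B(\omega_1^*,\omega_2^*)\le B(\omega_1,\omega_2^*)\qquad\text{for all }\omega_1\in\mathcal W_1,\ \omega_2\in\mathcal W_2. \tag{1}$$

The linear programs are obtained by dualizing the inner problems of $\min\max B$ and $\max\min B$. The original proof ends with the same fact.

## Convex Extensive-Form Games

In this section we restate the model of McMahan and Gordon. Remarks on a small running example appear in brackets.

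The game is played on a finite tree with node set $V$ and root $s^*$. Each player $p\in\{1,2\}$ acts at some of the internal nodes, and both may act at the same node. The nodes where $p$ acts are partitioned into information sets. Each information set $u$ has a nonempty bounded action set

$$X_u=\{x\in\mathbb R^{n_u}\mid A_ux\le b_u\}.$$

If $p$ does not act at $s$, we give her a dummy set $\{s\}$, which she does not observe, with action set $\{1\}\subset\mathbb R$. We call her information sets and dummy sets her *cells*. They partition $V$, and $\phi_p(s)$ denotes the cell containing $s$.

When the actions at $s$ are $x$ and $y$, player 1 pays $x^TM^sy$ to player 2. Unless $s$ is a leaf, play then moves to the child $t$ with probability

$$\Pr(t\mid s,x,y)=f_0^{st}\,f_1^{st}(x)\,f_2^{st}(y).$$

The constant $f_0^{st}$ represents chance. The functions $f_p^{st}$ are affine, and equal 1 where $p$ does not act. For every $x$ and $y$, these products must form a distribution on the children of $s$. As an event, a node or information set means that play visits it.

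[In our example, a fair coin leads to one of two nodes $a,b$. They form an information set $v$ of player 1 with $X_v=[0,1]$. Play continues from $a$ to $a'$ with probability $f_1^{aa'}(x)=x$, continues from $b$ to $b'$ with probability $f_1^{bb'}(x)=x/2$, and otherwise ends. The nodes $a',b'$ form her last information set $u$.]

**Policies** A *policy* $\kappa_p$ chooses actions as a function of a private random seed and the player's history. The history lists her earlier information sets and actions, followed by her current information set. The seeds are independent of each other and of the randomness in the transitions. A point of $X_u$ is played by drawing a corner with that mean, using fresh randomness that we count as part of the seed. We write $\mathcal V(\kappa_1,\kappa_2)$ for the expected total payment. Two policies are *payoff equivalent* if they give the same $\mathcal V$ against every opposing policy.

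An *implicit behavior reactive policy* (IBRP) $\beta$ plays a fixed point $\beta(u)\in X_u$ at each cell $u$. We abbreviate $\beta(\phi_p(s))$ to $\beta(s)$. Transitions and payments are affine in each action, so the freshly drawn corners can be replaced by their means. Thus, for IBRPs and each edge $(s,t)$,

$$\Pr(t\mid\beta_1,\beta_2)=\Pr(s\mid\beta_1,\beta_2)\,f_0^{st}\,f_1^{st}(\beta_1(s))\,f_2^{st}(\beta_2(s)), \tag{2}$$

and

$$\mathcal V(\beta_1,\beta_2)=\sum_{s\in V}\Pr(s\mid\beta_1,\beta_2)\,\beta_1(s)^TM^s\beta_2(s). \tag{3}$$

**Sufficient recall** Let $\mathrm{obs}_p(s)$ be the list of $p$'s information sets visited before $s$. Player $p$ has *sufficient recall* if each of her information sets $u$ satisfies two conditions.

1. *Observation memory:* $\mathrm{obs}_p(s)$ is the same for all $s\in u$.
2. *Sufficient action memory:* for each $s\in u$ and each fixed opposing policy, $\Pr(s\mid u)$ is the same under all policies of $p$ for which $\Pr(u)>0$.

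The game has sufficient recall if both players do. We assume this in the next two sections. [In the example, $\Pr(a'\mid u)=2/3$ under every policy that can reach $u$.]

## Likelihood Ratios in CEFGs

In this section we fix the reference policies and show that likelihood ratios are constant on cells.

**Reference policies** For each player choose an IBRP $\rho_p$ with every $\rho_p(u)$ in the relative interior of $X_u$, and let $\pi=\Pr(\cdot\mid\rho_1,\rho_2)$.

We may assume that $\pi(s)>0$ for all $s$. Indeed, a nonnegative affine function on a convex set that vanishes at a relative interior point vanishes on the whole set. Suppose $\Pr(t\mid s,\rho_1(s),\rho_2(s))=0$. Applying this fact first in $x$ and then in $y$ gives $\Pr(t\mid s,x,y)=0$ for all actions. We delete every such edge and the subtree below it. No play ever uses the deleted part, so payoffs and sufficient recall are unaffected.

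**Likelihood ratios** For each remaining edge we can now define the affine function

$$g_p^{st}(x)=\frac{f_p^{st}(x)}{f_p^{st}(\rho_p(s))}=c_p^{st}\cdot x+d_p^{st}.$$

For an IBRP $\beta$ of player $p$, multiply these functions along paths:

$$r_p(s^*\mid\beta)=1,\qquad r_p(t\mid\beta)=r_p(s\mid\beta)\,g_p^{st}(\beta(s)). \tag{4}$$

Dividing (2) by the same equation for $(\rho_1,\rho_2)$ gives, by induction on depth,

$$\Pr(s\mid\beta_1,\beta_2)=\pi(s)\,r_1(s\mid\beta_1)\,r_2(s\mid\beta_2). \tag{5}$$

The next lemma is our only use of sufficient action memory.

**Lemma 1.** *For every IBRP $\beta$ of player $p$, the function $r_p(\cdot\mid\beta)$ is nonnegative and constant on each of her cells.*

*Proof.* By symmetry take $p=1$, and let $Q=\Pr(\cdot\mid\beta,\rho_2)$. Since $r_2(\cdot\mid\rho_2)=1$, Equation (5) gives $r_1(s\mid\beta)=Q(s)/\pi(s)\ge0$.

Dummy cells are singletons, so let $u$ be an information set and $s\in u$. If $Q(u)=0$, then $Q(s)=0$. Otherwise, sufficient action memory for $\beta$ and $\rho_1$ against $\rho_2$ gives $Q(s)/Q(u)=\pi(s)/\pi(u)$. In both cases $r_1(s\mid\beta)=Q(u)/\pi(u)$. $\square$

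We write $r_p(u\mid\beta)$ for the common value. [With $\rho_1(v)=1/2$ we have $\pi(a')=1/4$ and $\pi(b')=1/8$. Playing $x$ at $v$ gives the ratio $2x$ at both nodes.]

## From Likelihood Ratios to CGs

We encode an IBRP by its ratios and its scaled actions:

$$\omega_p(\beta)=\big\langle\,\big(r_p(u\mid\beta),\ r_p(u\mid\beta)\,\beta(u)\big)\ \big|\ u\text{ a cell of }p\,\big\rangle.$$

Let $\mathcal W_p$ be the polyhedron of vectors $\langle(w_u,z_u)\rangle$, with $w_u\in\mathbb R$ and $z_u\in\mathbb R^{n_u}$, that satisfy

$$w_u\ge0,\qquad A_uz_u\le w_ub_u\qquad\text{for each cell }u, \tag{6}$$

$$w_{\phi_p(s^*)}=1,\qquad w_{\phi_p(t)}=c_p^{st}\cdot z_{\phi_p(s)}+d_p^{st}\,w_{\phi_p(s)}\qquad\text{for each edge }(s,t). \tag{7}$$

Many edges may enter one cell. We keep all of their equations, so we never have to decide which edges represent the same outcome. [Both edges into $u$ give $w_u=2z_v$. With $f$ in place of $g$ they would give $w_u=z_v$ and $w_u=z_v/2$, wrongly forcing $z_v=0$.]

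**Lemma 2.** *$\mathcal W_p=\{\omega_p(\beta)\mid\beta\text{ an IBRP of }p\}$. In particular, $\mathcal W_p$ is nonempty and bounded.*

*Proof.* Condition (6) holds exactly when $w_u\ge0$ and $z_u=w_u\beta(u)$ for some $\beta(u)\in X_u$. For $w_u>0$, take $\beta(u)=z_u/w_u$. For $w_u=0$, the inequality $A_uz_u\le0$ forces $z_u=0$ because $X_u$ is nonempty and bounded, and we may take $\beta(u)=\rho_p(u)$.

After the substitution $z_u=w_u\beta(u)$, the edge equations in (7) read

$$w_{\phi_p(t)}=w_{\phi_p(s)}\,g_p^{st}(\beta(s)).$$

So (7) is the recursion (4), and it holds exactly when $w_{\phi_p(s)}=r_p(s\mid\beta)$ for all $s$. Hence every point of $\mathcal W_p$ has the form $\omega_p(\beta)$. Conversely, for any $\beta$, Lemma 1 shows that these values of $w$ are well defined and nonnegative, so $\omega_p(\beta)\in\mathcal W_p$. The last claim follows because $\omega_p$ is continuous on the nonempty compact set $\prod_uX_u$. $\square$

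For $\omega=\langle(w_u,z_u)\rangle\in\mathcal W_1$ and $\omega'=\langle(w'_v,z'_v)\rangle\in\mathcal W_2$, define the bilinear form

$$B(\omega,\omega')=\sum_{s\in V}\pi(s)\,z_{\phi_1(s)}^T\,M^s\,z'_{\phi_2(s)}.$$

We can now prove the main result.

**Theorem 3** (McMahan & Gordon 2007). *In any two-player zero-sum CEFG with sufficient recall:*

*(a) The map $\omega_p$ extends to a map from all policies of $p$ onto $\mathcal W_p$, such that*

$$\mathcal V(\kappa_1,\kappa_2)=B(\omega_1(\kappa_1),\omega_2(\kappa_2)).$$

*(b) Every policy is payoff equivalent to an IBRP.*

*(c) For rational data, one can in polynomial time construct the CG $(\mathcal W_1,\mathcal W_2,B)$ and find a pair of IBRPs that is an equilibrium against all policies.*

*Proof.* (a) For IBRPs, the identity is (3) with (5) substituted into it.

Now let $\kappa_p$ be any other policy, and fix its seed. By induction along the path, its action at a node $s\in u$ is determined by $\mathrm{obs}_p(s)$ and $u$, because the earlier actions in its history are determined by prefixes of that list. By observation memory, the action depends only on $u$. So $\kappa_p$ amounts to drawing a random IBRP $\beta_p$ before play begins and then following it. If $\kappa_p$ is already an IBRP, simply let $\beta_p=\kappa_p$.

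Set $\omega_p(\kappa_p)=\mathbb E\,\omega_p(\beta_p)$, which lies in $\mathcal W_p$ by Lemma 2 and convexity. Since $\beta_1$ and $\beta_2$ are independent and $B$ is bilinear,

$$\mathcal V(\kappa_1,\kappa_2)=\mathbb E\,\mathcal V(\beta_1,\beta_2)=\mathbb E\,B(\omega_1(\beta_1),\omega_2(\beta_2))=B(\omega_1(\kappa_1),\omega_2(\kappa_2)).$$

(b) By Lemma 2, $\omega_p(\kappa_p)=\omega_p(\beta)$ for some IBRP $\beta$. By (a), $\beta$ and $\kappa_p$ are payoff equivalent.

(c) To find $\rho_p(u)$, maximize the slack of each inequality of $X_u$ by linear programming, and average the maximizers. The average strictly satisfies every inequality that is not tight on all of $X_u$, so it lies in the relative interior. The coefficients of $g_p^{st}$ are then quotients of rationals of polynomial length, and each $\pi(s)$ is a product of at most $3|V|$ such rationals. Thus we can delete the unused edges and write down (6), (7) and $B$ in polynomial time.

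Find $\omega_1^*,\omega_2^*$ satisfying (1), and recover IBRPs $\beta_1^*,\beta_2^*$ as in Lemma 2, using $\rho_p$ at any deleted information set. By (a), Equation (1) gives

$$\mathcal V(\beta_1^*,\kappa_2)\le\mathcal V(\beta_1^*,\beta_2^*)\le\mathcal V(\kappa_1,\beta_2^*)$$

for all policies $\kappa_1$ and $\kappa_2$. $\square$

## Recovering Sequence Recall

The proof of the main theorem is complete. We now show that the characterization it bypassed, Theorem 6 of McMahan and Gordon, also follows quickly from Lemma 1.

Suppose every node can be reached under some pair of policies, so that nothing is deleted. Player $p$ has *sequence recall* if, for any two nodes in one of her information sets, the paths to them visit the same list of her information sets and leave each of these by edges with proportional $f_p$-functions. Two such functions are proportional on the action set exactly when their normalizations $g_p$ agree there.

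**Corollary 4.** *If every node is reachable, a player has sufficient recall if and only if she has sequence recall.*

*Proof.* Both conditions include observation memory. This prevents a path from visiting an information set of $p$ twice, since the two nodes would have lists of different lengths.

Assume sufficient recall for $p$, which is all that Lemma 1 needs for her. Take $s,t\in u$, an information set $v$ on their common list, and $x\in X_v$. Let $\beta$ play $x$ at $v$ and agree with $\rho_p$ elsewhere. Every factor of $r_p(s\mid\beta)$ is 1, except possibly the factor $g_p(x)$ of the edge leaving $v$, and likewise for $t$. By Lemma 1 these two factors are equal. As $x$ was arbitrary, sequence recall follows.

Conversely, assume sequence recall, say for player 1. Then $r_1(\cdot\mid\beta)$ is constant on her information sets for every IBRP $\beta$. With the seeds fixed, her policy is an IBRP, and any opposing policy prescribes one action at each node. Equations (4) and (5) apply equally to such prescriptions. Averaging over the seeds gives

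$$\Pr(s\mid\kappa_1,\kappa_2)=\pi(s)\,\mathbb E[r_1(s)]\,\mathbb E[r_2(s)].$$

The only factor depending on $\kappa_1$ is constant on $u$, so it cancels from $\Pr(s\mid u)=\Pr(s)/\sum_{t\in u}\Pr(t)$. $\square$

Reachability is needed here, although Theorem 3 does not assume it. A node behind a chance move of probability zero can violate sequence recall without affecting any belief.

**The original coordinates** In the canonical games of McMahan and Gordon, sequence recall makes the unnormalized products of the $f_p$ nonnegative and constant on cells. The proofs of Lemma 2 and Theorem 3(a) then apply with $f_p$ in place of $g_p$, and with the product of the chance factors in place of $\pi(s)$. Eliminating the variables of dummy cells gives their polytopes, and hence their Theorem 8 in its original coordinates.

**One-sided recall** Theorem 3(b) holds for a player with sufficient recall even if her opponent lacks it. After choosing the reference policies, split the opponent's cells into singletons. Lemma 1 is unchanged for her and trivial for him. Each of his policies, with its seed fixed, is an IBRP for the new cells, so the proofs of (a) and (b) apply.

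## Conclusion and Future Directions

We have derived the reduction from CEFGs to convex games directly from the definition of sufficient recall. Each half of the definition is used once. Sufficient action memory makes likelihood ratios constant on information sets, and observation memory makes every policy a mixture of reactive ones. A natural next question is whether the same coordinates give useful error bounds when a player's beliefs depend only slightly on her own policy.
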